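# Lifted Cover Inequalities of Higher Order: Hierarchy and Complexity

Claude

*Autonomous unpublished manuscript*

**A lifted cover inequality (LCI) is itself a knapsack constraint, so it generates further LCIs. The order of an inequality is the least number of such steps needed to obtain it, each step using a single earlier inequality. We prove the conjecture of Gu, Nemhauser, and Savelsbergh on higher order simple LCIs by constructing facets of every order. Our main result is that, when down-lifting is allowed, repeated lifting simulates polynomial-space computation. A facet of a knapsack polytope in $n$ variables can then have order $2^{\Omega(n)}$. With coefficients written in binary, recognizing, separating, and optimizing over the LCIs of all orders are PSPACE-complete. We also give, for every fixed $k$, knapsack instances whose root gap is closed by simple LCIs of order $k$, while branching on variables with globally generated simple LCIs of lower order takes $2^{\Omega(n)}$ nodes.**

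*Subject classifications:* Integer programming. *Other key words:* Cutting plane, lifting, knapsack polytope, PSPACE-completeness.

Let $N=\{1,\dots,n\}$ be a set of items with integer weights $0\le a_j\le b$, and let

$$P=\Big\{x\in\{0,1\}^n:\ \sum_{j\in N}a_jx_j\le b\Big\}.$$

We write $a(S)=\sum_{j\in S}a_j$, and likewise for other vectors. A *cover* is a set $C$ with $a(C)>b$. It is *minimal* if no proper subset is a cover.

Split a cover into parts $C_1$ and $C_2$, where $|C_1|\ge2$ and $C\setminus\{j\}$ is not a cover for any $j\in C_1$. Fix the variables of $C_2$ at one and those outside $C$ at zero. The inequality $x(C_1)\le|C_1|-1$ is valid under these fixings. Now release the fixed variables one at a time, giving each the strongest coefficient that preserves validity. This is called *down-lifting* for a variable of $C_2$ and *up-lifting* otherwise. As usual, we admit only sequences in which every lifting problem is feasible. The result is a *lifted cover inequality* (LCI), and it is *simple* if $C_2=\emptyset$. An LCI has nonnegative integer coefficients and defines a facet of $conv(P)$. These inequalities are among the standard cuts of 0-1 programming (Crowder, Johnson, and Padberg,[5] Gu, Nemhauser, and Savelsbergh[10]).

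Gu, Nemhauser, and Savelsbergh[11] observed that the process can be applied to its own output, and their branch-and-cut algorithm does so. A *derivation of length* $l\ge1$ is a sequence $R_0,\dots,R_l$ in which $R_0$ is the original constraint and each $R_i$ is an LCI of $R_{i-1}$. The *order* of an inequality is the length of its shortest derivation. Its *simple order* is defined in the same way with simple LCIs only. Writing $K(R)$ for the set of 0-1 solutions of $R$, every derivation satisfies

$$P=K(R_0)\subseteq K(R_1)\subseteq\dots\subseteq K(R_l).\tag{1}$$

They found facets of simple order two and conjectured that higher orders occur. (The higher-order cover cuts of Sherali and Glover[17] are a different notion, based on side constraints.)

Much is known about order one. Simple LCIs can be recognized in polynomial time (Hartvigsen and Zemel[12]), but their separation is NP-complete.[11] Del Pia, Linderoth, and Zhu[6] prove that separation is NP-complete for several related families. Chen and Dai[4] show that computing an LCI with down-lifting is NP-hard, and Chen and Zhu[3] show that recognizing knapsack facets is $D^p$-complete. Exponential lower bounds for branch-and-cut with simple LCIs are given in [11] and, for random instances, by Hunsaker and Tovey.[13] We know of no earlier example of order three and no complexity classification of the iterated family.

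In Section 1, we prove the conjecture. Facets of simple order $k$ occur with fewer than $1000\cdot2^k$ variables.

In Section 2, we show that derivations with down-lifting simulate systems of counters step by step. It follows that facets of order $k$ occur with only $O(\log k)$ variables, which is best possible. By comparison, the Chvátal rank of a polytope in the unit cube is $O(n^2\log n)$ (Eisenbrand and Schulz[7]).

In Section 3, we use the simulation to prove that recognition, separation, and optimization are PSPACE-complete for the LCIs of all orders. Unless NP = PSPACE, the bound given by these cuts is therefore harder to decide than the knapsack problem that they relax.

In Section 4, we show that each additional order can reduce a branch-and-cut tree exponentially.

## 1. Simple LCIs of Every Order

For a minimal cover $C$, let $\mu_h$ be the sum of its $h$ largest weights, and let $\lambda=a(C)-b$. By minimality, $\lambda$ is at most the smallest weight in $C$.

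**Theorem 1.** (Balas[1]) In every simple LCI obtained from $C$, an item $j\notin C$ with $\mu_h\le a_j\le\mu_{h+1}-\lambda$ has coefficient $h$.

We also need a fact about two weights, similar to Proposition 5 of [11].

**Proposition 2.** Let $w$ be a positive integer not divisible by 5, and let $v>10w$ be an integer. Take more than 10 items of weight $w$ and more than $v/5$ items of weight 5. Then every item lies in a subset of weight $v$, and these subsets affinely span the hyperplane of weight $v$.

*Proof.* Write $v=pw+5q$ with $1\le p\le5$. The counts $(p,q)$ and $(p+5,q-w)$ both give subsets of weight $v$ that use some, but not all, items of each kind. Consider an equation satisfied by all such subsets. Exchanging items shows that its coefficients are constant on each kind. Comparing the two counts shows that they are proportional to $(w,5)$. ■

Our construction extends Example 1 of [11]. Let $k\ge1$, let $m\ge30$ be a multiple of 10, and put $r_i=16m\,2^{k-i}$. There are two groups of items:

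- for $l=0,\dots,k+2$, a class $N_l$ of $r_l$ items of weight $\lfloor5\cdot2^{l-2}\rfloor$;
- a class $A$ of $2m$ items of weight $16\cdot2^k$.

The capacity is $b=r_0-1$, and $n<32m\,2^k$. We write $B=N_{k+2}$. For $i=0,\dots,k$, let $I_i$ be the inequality

$$\sum_{j\in N}\lfloor a_j/2^i\rfloor x_j\le r_i-1.$$

Thus $I_0$ is the original constraint. In $I_i$, the classes before $N_i$ have weight zero, and the classes $N_i,N_{i+1},N_{i+2},\dots$ have weights $1,2,5,10,20,\dots$.

**Proposition 3.** For $1\le i\le k$, the inequality $I_i$ is a simple LCI of $I_{i-1}$ and defines a facet of $conv(P)$.

*Proof.* The class $N_i$ is a minimal cover of $I_{i-1}$ with $\mu_h=2h$ and $\lambda=1$. By Theorem 1, its LCI is $I_i$.

The original weights in $A\cup N_{i+2}$ are multiples of $2^i$. Hence a set that is tight for $I_i$, and has at most one item outside these classes, has original weight at most $2^i(r_i-1)+2^i-1=b$.

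Consider an equation satisfied by all such sets. By Proposition 2 with $w=r_i/m$ and $v=r_i-1$, its right-hand side and its coefficients on $A\cup N_{i+2}$ are a common multiple of those of $I_i$. Any other item has coefficient at most $w$ in $I_i$, so Proposition 2 completes it to a tight set with items of $A\cup N_{i+2}$. The whole equation is therefore a multiple of $I_i$. ■

Next we exclude shortcuts, in a form that also survives branching. A face $F$ of the cube is *large* if it fixes all variables outside $A\cup B$ at zero and fixes at most $m/2$ variables of $A\cup B$. Let $\mathcal Z(F)$ be the family of sets in $F$ of original weight $b+1$. Each has weight exactly $r_i$ in $I_i$. By Proposition 2 with $w=16$, every item that is free in $F$ belongs to one of them.

**Proposition 4.** Let $F$ be large and $0\le i<k$. A simple LCI of $I_i$ that is violated by every member of $\mathcal Z(F)$ is either $I_i$ or $I_{i+1}$.

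*Proof.* All weights refer to $I_i$. Put $r=r_i$, $w_A=r/m=16\cdot2^{k-i}$, and $w_B=5\cdot2^{k-i}$. Let the LCI be $\alpha x\le|C|-1$. We use the following exchange argument:

$$j\in Z\in\mathcal Z(F),\quad T\subseteq C\setminus Z,\quad |T|\ge\alpha_j\quad\Longrightarrow\quad T\text{ weighs at least as much as }j.\tag{2}$$

Indeed, replacing $j$ by $T$ in $Z$ leaves the LCI violated, so the new set weighs at least $r$. Taking $T=\emptyset$ shows that every free item has a positive coefficient.

*Case 1: $C$ meets $A$.* Then $\mu_1=w_A$. Also $\lambda\le w_B$, because $\lambda=1$ if $C\subseteq A$. By Theorem 1, the items of $B\setminus C$ have coefficient zero. Hence $C$ contains all free items of $B$. There are at least $3.5m$ of these, and they already form a cover. This contradicts minimality.

*Case 2: $C$ meets $B$ but not $A$.* Then $\mu_1=w_B$, and every item of $B$ has coefficient one. Applying (2) to a free item of $B$ gives $C\subseteq B$. As 5 divides $m$, we have $|C|=r/w_B$ and $\lambda=1$. The items of $A$ get coefficient $3<w_A/w_B$. A set $Z\in\mathcal Z(F)$ that meets $A$ then has $\alpha(Z)<|C|$, a contradiction.

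*Case 3: $C$ misses $A\cup B$.* Put $t=\lfloor|C|/m\rfloor$. We claim that any $t$ items of $C$ weigh at least $w_A$. If a free item of $A$ has coefficient at most $t$, this follows from (2). Otherwise, the $t$ items together with $m-1$ free items of $A$ have total coefficient at least $t+(m-1)(t+1)\ge|C|$. They therefore weigh at least $r$, which proves the claim. In particular, $t\ge1$.

Let $q$ be the smallest weight in $C$. By minimality, $C$ weighs less than $r+q$. Choose $m$ disjoint groups of $t$ items in $C$, among them the $t$ lightest and the $t$ heaviest. Each group weighs at least $w_A=r/m$. If $C$ contained a weight other than $q$, that weight would be at least $2q$. The heaviest group would then weigh at least $w_A+q$, which is too much. So all weights in $C$ equal $q$.

If $q=5\cdot2^h$, then $tq-w_A$ is a positive multiple of $2^h$. In that case $C$ weighs at least $r+m2^h\ge r+q$, again too much. Hence $q\in\{1,2\}$, so $C$ is $N_i$ or $N_{i+1}$. Theorem 1 gives $I_i$ or $I_{i+1}$. ■

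By (1), a point that violates the last member of a derivation violates every member. Induction therefore gives the following, for every large $F$ and every $l\le k$:

$$\begin{gathered}\text{an inequality of simple order }l\text{ that is violated by all of }\mathcal Z(F)\\ \text{is one of }I_0,\dots,I_l.\end{gathered}\tag{3}$$

**Theorem 5.** For every $k\ge1$, some knapsack polytope with fewer than $1000\cdot2^k$ variables has facets of each simple order $1,\dots,k$.

*Proof.* Take $m=30$. By Proposition 3, $I_i$ is a facet of simple order at most $i$. By (3), its simple order is at least $i$. ■

In [11], order is defined only for facets of $conv(P)$. Theorem 5 holds whether or not the intermediate inequalities are required to be such facets. Our derivations use only facets, and our lower bound makes no such assumption.

## 2. LCIs of Exponential Order

We now allow down-lifting. It is convenient to complement all variables. We identify a point $x$ with the set $Y=\{j:x_j=0\}$, so that a knapsack inequality reads $\alpha(Y)\ge d$. We write $Y+j$ for $Y\cup\{j\}$.

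**Proposition 6.** An inequality $\alpha(Y)\ge d$ that is valid for $K(R)$ is an LCI of $R$ if and only if there are disjoint sets $Y_0$ and $C_1$, with $|C_1|\ge2$, and an ordering of $N\setminus C_1$, such that:

1. For each $j\in C_1$, we have $\alpha_j=1$, and $Y_0+j$ is a tight member of $K(R)$.
2. Each $j\notin C_1$ has a *witness*, that is, a tight member of $K(R)$ that differs from $Y_0$ in $j$ and agrees with $Y_0$ on all later items.

*Proof.* Put $C=N\setminus Y_0$. Given validity, the first condition says that the inequality reduces to an admissible cover inequality on $C_1$ when the other variables are fixed as in $Y_0$. When $j$ is released, its lifting coefficient is the unique valid one for which some feasible point with the other value of $j$ is tight. The statement follows by induction along the ordering. ■

Comparing a witness with a set in the first condition shows that each lifted coefficient is at most the sum of the earlier coefficients. Thus all coefficients of an LCI are at most $2^n$.

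### Counter systems

A *counter system* has a finite set $J$ of counters, divided into complementary pairs $\{j,\bar\jmath\}$. It also has a list of constraints on $(t,\tau)\in\mathbb R^J\times\mathbb R$, each of the form

$$t(S)=\tau\quad\text{(an equation)}\qquad\text{or}\qquad t(S)\ge\tau-e_S\quad\text{(a guard)}.$$

Here $S\subseteq J$, $1\le|S|\le3$, and $e_S$ is a nonnegative integer. We refer to a constraint by its set $S$, although two constraints may have the same set. The equations include $t_j+t_{\bar\jmath}=\tau$ for every pair. Using complements, we can express $t_p+t_q=t_r$ as an equation, and $t_p-t_q\le e$ or $t_p\le e$ as a guard.

A *state* is a nonnegative integer solution $s=(t,\tau)$. A *step* leads from a state $(t,\tau)$ to a state $(t',\tau+1)$ with $t'\ge t$. A state is *reachable* if a sequence of steps leads to it from $0$.

Fix a system and a target state $s^*=(t^*,k)$ with $k\ge1$. We make two additions, neither of which affects the reachability of the target.

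First, add a *clock*. It consists of pairs $\{f,\bar f\}$ and $\{g,\bar g\}$, the equation $t_f+t_{\bar g}=\tau$, and the two *clock guards*

$$t_f+t_g\ge\tau,\qquad t_{\bar f}+t_{\bar g}\ge\tau-1.$$

These force $t_f=t_g=\lceil\tau/2\rceil$, and we extend $s^*$ accordingly. In every state the clock guards have slacks 0 and 1, and each step exchanges the two slacks.

Second, add the guards $t_j\le t_j^*$ for all counters $j$. Every state now has $\tau\le k$, so we may also replace each $e_S$ by $\min(e_S,k)$.

### The knapsack constraint

We construct an inequality $I(s)$ for every state $s$, with $I(0)$ as the original constraint. The items form a main block and a slack block.

The *main block* has one item for each counter, one *marker* $z_S$ for each constraint, and $H+1$ *fillers*, where $H$ is defined below. Each main item has an auxiliary *size* $D_j$. Number the counters $1,\dots,|J|$, put $\Lambda=|J|^4+1$, and set

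$$D_j=2(j+\Lambda j^2+\Lambda^2j^3+\Lambda^3)\quad(j\in J),\qquad H=2D(J)+2.$$

The size of a set of counters determines its cardinality and its first three power sums. By Newton's identities, a set of at most three counters is the only set of counters with its size.

A filler has size one. The marker $z_S$ has size $H-D(S)$ for a clock guard, and size $H+1-D(S)$ otherwise. All sizes are at most $H$, and only fillers have size one.

The *critical sets* of a clock guard $S$ consist of $S$, $z_S$, and one filler. The critical set of any other constraint is $S+z_S$. Every critical set has size $H+1$.

Every other set of size $H+1$ contains at least two fillers. This is clear for a set without markers, and two markers already have size at least $H+2$. A single marker $z_S$ with a set of counters different from $S$ has size at most $H-1$ or at least $H+2$, because the sizes of counters are even.

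Let $\eta=k+1$, let $Q=2^{L+3}$ be the least power of two with $Q\ge4H\eta$, and put $W=Q(H+1)+\eta$. The weight of a main item is

$$w_j=QD_j+\begin{cases}\eta&\text{for a filler},\\ e_S&\text{for the marker of a clock guard }S,\\ \eta+e_S&\text{for the marker of any other guard }S,\\ 0&\text{otherwise}.\end{cases}$$

The *slack block* has $\kappa=2\lceil W/2^L\rceil+8$ items of each weight $1,2,4,\dots,2^L$. We write $\sigma(X)$ for the weight of a set $X$ of slack items. This block plays the role of the continuous variable in the model of Marchand and Wolsey.[15] It is a binary variant of the Fibonacci construction of Gu,[9] which is also used in [3, 4].

For a set $U$ of main items and any real vector $s=(t,\tau)$, define

$$\delta_s(U)=\tau\,(H-D(U))+t(U\cap J),\qquad\varphi_s(U)=W-w(U)-\delta_s(U).$$

For a state $s$, the inequality $I(s)$ on the sets $Y=U\cup X$ is

$$\sigma(X)\ge\varphi_s(U).$$

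Write $K(s)$ for its solution set. Every main item has coefficient at least $Q-k>1$ in $I(s)$, and $\varphi_s\le W$. The slack block weighs at least $W$ even after one item is deleted, so $K(0)$ is full-dimensional.

The number $H$ is polynomial in $|J|$, while $\kappa=O(H)$ and $L=O(\log(H\eta))$. Hence the construction takes polynomial time when $s^*$ is written in binary.

We first establish one proposition about each block.

**Proposition 7.**

1. Every integer in $[0,W]$ is the weight of a set of slack items. This set can be chosen to avoid any given set with at most $\kappa/2$ items of each weight.
2. For every integer $v\in[2^L,W]$, the inequality $\sigma(X)\ge v$ on the slack block is an LCI of itself.

*Proof.* The greedy representation of an integer in $[0,W]$ uses at most $\kappa/2-4$ items of each weight. This proves the first part.

For the second, choose the following distinct items:

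- two unit items, which form $C_1$;
- items $q_0,\dots,q_{L-1}$ and $p_1,\dots,p_{L-1}$, where $p_i$ and $q_i$ have weight $2^i$;
- a greedy representation $X'$ of $v-2^L$.

The set $X_0=X'\cup\{q_0,\dots,q_{L-1}\}$ has weight $v-1$, and serves as $Y_0$ in Proposition 6.

First release $q_0,p_1,q_1,\dots,p_{L-1},q_{L-1}$. The witness for $q_0$ uses both items of $C_1$. After $q_{i-1}$ is released, the free items of a tight set must supply $2^i$, and $C_1\cup\{q_0,\dots,q_{i-1}\}$ can supply any integer up to $2^i$. The witness for $p_i$ uses $p_i$ as its only free item. The witness for $q_i$ uses $p_i$ and earlier items of weight $2^i$.

Next release the remaining items outside $X'$, completing each to weight $2^L$ with earlier items. Finally release $X'$. By the first part, items outside $X'$ can supply each weight that is then required. ■

Call a set of main items *positive* if it has size at most $H$ or is the critical set of an equation.

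**Proposition 8.** Let $s$ be a state.

1. If $U$ is positive, then $\varphi_s(U)\ge1$. If $D(U)\le H$, then $\varphi_s(U)\ge Q/2$.
2. If $U$ is a critical set of a guard, then $-\varphi_s(U)$ is the slack of that guard at $s$. This identity also holds when $s$ is any real vector.
3. For every other $U$, we have $\varphi_s(U)<0$.

*Proof.* If $D(U)\le H$, then $U$ has at most $H$ fillers and at most one marker. Hence

$$\varphi_s(U)\ge Q+(Q-k)(H-D(U))-H\eta-k-k|J|\ge Q-2H\eta\ge Q/2.$$

On a critical set of $S$ we have $\delta_s(U)=t(S)-\tau$. Moreover, $W-w(U)$ equals $\eta$ for an equation and $-e_S$ for a guard. This proves the first two parts.

Any other set of size $H+1$ has two fillers, so $\varphi_s(U)\le-\eta+k<0$. If $D(U)=H+1+h$ with $h\ge1$, then $\varphi_s(U)\le-Qh+\eta+k(h+1)<0$. ■

### The simulation

For a counter or marker $j$, let $j^+$ be a fixed set of size $H$ consisting of $j$ and fillers. The *rigid sets* are the sets of $H$ fillers, the sets $z_S^+$, and the critical sets of equations. They are positive, and $\delta_s$ vanishes on them for every state $s$. Conversely,

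$$\begin{gathered}\text{an affine function that vanishes on all rigid sets equals }\delta_s\\ \text{for some real }s\text{ satisfying the equations.}\end{gathered}\tag{4}$$

Indeed, the sets of $H$ fillers force a common filler coefficient $-\tau$ and the constant term $\tau H$. The sets $z_S^+$ force each marker to have coefficient $-\tau$ times its size. Write the coefficient of counter $j$ as $-\tau D_j+t_j$. The remaining rigid sets then give the equations. If the function has integer coefficients, $s$ is integral.

The next proposition shows that a derivation of the target cannot leave our family of inequalities.

**Proposition 9.** Let $R$ be an LCI of any inequality on these items. If $K(0)\subseteq K(R)\subseteq K(s^*)$, then $R=I(s)$ for some state $s$.

*Proof.* Let $\alpha$ be the coefficient vector of $R$. We first show that $\alpha=\sigma$ on the slack block.

Let $U$ consist of $H$ fillers, and put $v=\varphi_0(U)=\varphi_{s^*}(U)\ge2^{L+2}$. By the two inclusions, $U\cup X$ satisfies $R$ exactly when $\sigma(X)\ge v$. It follows that, for sets of slack items with $|X_1\cup X_2|\le3$,

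$$\sigma(X_1)>\sigma(X_2)\quad\Longrightarrow\quad\alpha(X_1)>\alpha(X_2).\tag{5}$$

To see this, complete $X_1$ to weight $v$ with other items, and then replace $X_1$ by $X_2$. Thus unit items have coefficient at least one, and all other slack items have coefficient at least two.

Let $j$ be a main item and $u$ a unit item. Choose $X$ with $u\notin X$ and $\sigma(X)=W-w_j$. Then $X+j\in K(0)$. However, $X+u\notin K(s^*)$, because $w_j>kH+1$. Hence $\alpha_j>\alpha_u\ge1$.

An LCI has at least two coefficients equal to one, and these must belong to unit items. By (5), every unit item then has coefficient one. Consequently $U\cup X$ is tight for $R$ whenever $\sigma(X)=v$ and $X$ contains a unit item, since deleting that item violates $R$. Compare two such sets that differ by exchanging one item of weight $2^i$ for two of weight $2^{i-1}$. Induction on $i$ gives $\alpha=\sigma$ on the slack block.

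So $R$ reads $\sigma(X)\ge\varphi(U)$, where $\varphi$ is affine with integer coefficients. Because $\sigma$ takes every value in $[0,W]$, the two inclusions give $\varphi_{s^*}\le\varphi\le\varphi_0$ on positive sets. In particular, $\varphi_0-\varphi$ vanishes on rigid sets. By (4), $\varphi=\varphi_s$ for an integral $s$ that satisfies the equations.

For each counter, $t_j=\varphi_0(j^+)-\varphi(j^+)\ge0$, and so $\tau\ge0$. The critical sets of guards belong to $K(0)$, so $\varphi_s\le0$ on them. By Proposition 8, $s$ satisfies the guards. ■

**Proposition 10.** Let $s$ and $s'$ be distinct states. Then $I(s')$ is an LCI of $I(s)$ if and only if there is a step from $s$ to $s'$.

*Proof.* Put $s'-s=(\Delta t,\Delta\tau)$ and $\delta=\delta_{s'-s}=\varphi_s-\varphi_{s'}$. By Propositions 7 and 8, $I(s')$ is valid for $K(s)$ exactly when $\delta\ge0$ on positive sets. This is equivalent to $\Delta t\ge0$, since $\delta(j^+)=\Delta t_j$ and $\Delta\tau=\Delta t_j+\Delta t_{\bar\jmath}$. We may therefore assume $\Delta t\ge0$, and then $\Delta\tau\ge1$.

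A set $U$ is the main part of a member of $K(s)$ that is tight for $I(s')$ exactly when $\varphi_{s'}(U)\ge\max(0,\varphi_s(U))$. There are two ways in which this can happen:

(a) $U$ is positive and $\delta(U)=0$;

(b) $U$ is a critical set of a guard that is tight at $s'$.

Suppose that $I(s')$ is an LCI of $I(s)$. Its set $C_1$ lies in the slack block. Let $j$ be the first main item released. The main parts of $Y_0$ and of the witness for $j$ are, in some order, two sets $U$ and $U+j$ with $j\notin U$. Each is of type (a) or (b), and so has size at most $H+1$.

Thus $D(U)\le H$, and $0=\delta(U)\ge\Delta\tau(H-D(U))$. It follows that $D(U)=H$ and that $j$ is a filler. The only sets of type (a) or (b) that have size $H+1$ and contain a filler are critical sets of clock guards. So $U+j$ is such a set, and

$$\varphi_s(U+j)=\delta(U+j)=-\Delta\tau.$$

A clock guard has slack at most one. Hence $\Delta\tau=1$, as required.

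Conversely, let $\Delta\tau=1$. One clock guard $S$ has slack one at $s$ and slack zero at $s'$, so $\Delta t(S)=0$. Put $U_0=S+z_S$. This set has size $H$ and $\delta(U_0)=0$.

Apply Proposition 7 with $v=\varphi_s(U_0)$, and take $Y_0=U_0\cup X_0$. Release the slack block first, adding $U_0$ to the witnesses of that proposition. Then release the main items in the following order.

| Item $j$ released | Main part of its witness | Type |
|---|---|---|
| each filler | $U_0+j$ | (b) |
| each item of $U_0$ | $U_0$ with $j$ replaced by $D_j$ fillers | (a) |
| each other marker, and each other counter with $\Delta t_j=0$ | $j^+$ | (a) |
| each counter with $\Delta t_j=1$ | the critical set of the equation $\{j,\bar\jmath\}$ | (a) |

In the last row, $\Delta t_{\bar\jmath}=0$, so $\bar\jmath$ and the marker have already been released. Every witness therefore agrees with $Y_0$ on all later items, and Proposition 6 applies. ■

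The cover used in the converse exceeds the capacity by one, and all weights are positive. It is therefore minimal. Our results are thus unchanged if LCIs are required to come from minimal covers.

**Proposition 11.** Suppose that a state $s$ is the only real solution of the equations together with the guards tight at $s$, taken as equalities. Then $I(s)$ defines a facet of $conv(K(0))$. A list of tight members of $K(0)$ that spans its hyperplane can be found in polynomial time.

*Proof.* Validity was shown at the start of the previous proof. We list three kinds of tight sets.

- For one set $U$ of $H$ fillers, take $U\cup X$, where $X$ ranges over the tight sets constructed in Proposition 7 for $v=\varphi_0(U)$.
- For every rigid set $U$, take one set $U\cup X$ with $\sigma(X)=\varphi_0(U)$.
- For every guard tight at $s$, take one of its critical sets.

Consider an affine function that vanishes on the list. The sets $X$ of the first kind span the hyperplane $\sigma(X)=v$, by the triangular form of the witnesses. After subtracting a multiple of $\sigma(X)-\varphi_s(U)$, we may thus assume that the function depends only on $U$.

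By (4), it equals $\delta_{\hat s}$, where $\hat s$ satisfies the equations. The sets of the third kind give $\hat t(S)=\hat\tau$ for every tight guard. Hence $s+\hat s$ solves the same equalities as $s$, and $\hat s=0$. ■

**Theorem 12.** Given a counter system and a state $s^*=(t^*,k)$ with $k\ge1$, written in binary, we can construct in polynomial time a knapsack constraint and a facet of its polytope with the following property. If $s^*$ is reachable, the facet has order exactly $k$. Otherwise it has no derivation.

*Proof.* The guards $t_j\le t_j^*$ are tight at $s^*$, and with the equations they determine it. So $I(s^*)$ defines a facet by Proposition 11.

By Proposition 10, a sequence of steps to $s^*$ gives a derivation of length $k$. Conversely, by (1) and Proposition 9, every derivation of $I(s^*)$ consists of inequalities $I(s)$. Once repetitions are deleted, consecutive states are joined by steps. Hence $s^*$ is reachable and the length is at least $k$. ■

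**Theorem 13.** For every $k\ge2$, some knapsack polytope with $O(\log k)$ variables has a facet of order exactly $k$. The largest finite order of a facet in at most $n$ variables is $2^{\Theta(n)}$.

*Proof.* Apply Theorem 12 to the system without counters or constraints, in which $\tau=k$ is reachable. After our additions, $H$ and $\kappa$ are constants and $L=O(\log k)$.

For the upper bound, note that the LCIs of an inequality depend only on its solution set. In a shortest derivation, all inclusions in (1) except possibly the last are therefore strict. Thus $l\le2^n$. ■

**Remark.** In Theorem 12, we can also make every intermediate inequality a facet of the original polytope. We may assume that the given system has a pair of counters, since an unconstrained pair can always be added. Choose the least $\ell$ with $2^\ell>k$. For each counter, with value $u_0$, add counters $u_i,v_i$ and their complements, subject to

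$$u_i+v_i=u_{i-1},\qquad0\le v_i-u_i\le1\qquad(i=1,\dots,\ell),\qquad u_\ell\le0.$$

These constraints force $u_i=\lfloor u_{i-1}/2\rfloor$ and $v_i=\lceil u_{i-1}/2\rceil$, so the reachability of the extended target is unchanged. In any state, the last guard is tight, and so is one of the two guards for each $i$. With the equations, these determine all counters and $\tau$. The tight clock guard then determines the clock. Proposition 11 now applies to every state. In particular, a polytope with $(\log k)^{O(1)}$ variables can have a chain of facets of orders $1,\dots,k$, each an LCI of the one before.

## 3. Complexity of Identifying Higher Order LCIs

Let $P^\infty$ be the set of points of the LP relaxation that satisfy the LCIs of all orders. We study three questions about a single knapsack constraint, with all numbers written in binary.

RECOGNITION: Does a given inequality have a derivation?

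SEPARATION: Does a given point of the LP relaxation violate an LCI of some order?

BOUND: Given $c$ and $\gamma$, is $\max\{cx:x\in P^\infty\}\le\gamma$?

**Proposition 14.** For the instance of Theorem 12, we can compute in polynomial time a point $x^*$ of the LP relaxation that violates $I(s^*)$ and satisfies every other inequality that has a derivation.

*Proof.* Work in the complemented variables. Take the average of the $M$ tight points listed in Proposition 11, and decrease the coordinate of one unit item by $\varepsilon=1/(M2^n)$. That coordinate was at least $1/M$, because the points span the hyperplane of $I(s^*)$. The new point lies in the cube and violates $I(s^*)$ by $\varepsilon$.

Let $R\ne I(s^*)$ be the original constraint or an inequality with a derivation. Both $R$ and $I(s^*)$ have nonnegative integer coefficients, one of which equals one, so they are not proportional. Hence $R$ has slack at least one at some listed point, and at least $1/M$ at the average. Its coefficient on the unit item is at most $2^n$, so it is still satisfied. ■

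**Proposition 15.** Deciding whether a given state of a counter system is reachable is PSPACE-hard.

*Proof.* We reduce from acceptance by a linear bounded automaton, which is PSPACE-complete (Garey and Johnson[8]). We start from the standard encoding of such a machine as a Petri net (Jones, Landweber, and Lien[14]). Two extra transitions will make the final counts predictable.

Assume that the machine has at least one possible move and does not start in an accepting state. Assume also that every move shifts the head and changes the scanned symbol. The last property is obtained by using two copies of the alphabet.

There is a *place* $(q,i)$ for each nonaccepting machine state and head position, and a place $(i,a)$ for each cell and symbol. There are two further places, $acc$ and $acc'$. Initially, the places describing the starting configuration hold one token each, and all others are empty.

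Each instruction and legal head position gives a *machine transition*. It removes one token from each of $(q,i)$ and $(i,a)$, and adds one to each of $(q',i')$ and $(i,a')$. If $q'$ is accepting, $acc$ is used in place of $(q',i')$. Transition $\pi_1$ moves a token from $acc$ to $acc'$. Transition $\pi_2$ moves it back and adds a token to every place other than these two. A firing sequence is legal if no token count ever becomes negative.

Let $\rho$ be the number of machine transitions and $T$ the number of configurations. We claim that the machine accepts exactly when some legal sequence fires each machine transition $T$ times, and each of $\pi_1,\pi_2$ exactly $\rho T$ times.

If the machine accepts, first simulate an accepting computation of at most $T$ moves. Then fire the pair $\pi_1,\pi_2$ a total of $\rho T$ times. Enough tokens are now present to fire the remaining machine transitions in any order. Conversely, $\pi_1$ can fire only after a token reaches $acc$, and until that happens the sequence is a computation of the machine. This proves the claim.

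Introduce a counter and its complement for each transition. Equations $t_p+t_q=t_r$ provide counters for partial sums. In this way we count all firings and, for each place, the firings that add a token and those that remove one. Require the count of all firings to equal $\tau$. For each place from which tokens can be removed, impose the guard that removals minus additions are at most its initial number of tokens.

The steps of this system are exactly the legal firings. The prescribed counts leave a nonnegative number of tokens in every place, so they define a state. Its binary encoding has polynomial length. ■

**Theorem 16.** RECOGNITION, SEPARATION, and BOUND are PSPACE-complete. RECOGNITION remains PSPACE-hard when the given inequality is known to define a facet of $conv(P)$.

*Proof.* For RECOGNITION, hardness follows from Proposition 15 and Theorem 12. For SEPARATION, use the point $x^*$ of Proposition 14. For BOUND, let $cx\le\gamma$ be $I(s^*)$ in the original variables. If it has a derivation, it holds on $P^\infty$. Otherwise $x^*\in P^\infty$ violates it.

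For membership, guess a derivation one LCI at a time, keeping only the current inequality. Its coefficients are at most $2^n$, and each lifting coefficient can be found by enumeration in polynomial space. This solves the first two problems nondeterministically. By LP duality, a positive answer to BOUND follows from the LP relaxation together with at most $n$ derived inequalities, which can be guessed in turn. Nondeterministic polynomial space equals PSPACE (Savitch[16]). ■

In particular, unless NP = PSPACE, the facets obtainable by repeated lifting have no characterization by polynomially checkable certificates.

## 4. Branch-and-Cut Based on LCIs of Bounded Order

We use the branch-and-cut model of [11]. The algorithm branches on single variables. Its cuts are LCIs of an original constraint or of an earlier cut, generated *globally*, that is, without using the fixings at the node. A node is fathomed only if its LP is infeasible, or if its LP value, rounded down, does not exceed the value of a known solution.

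The instances in [11] are hard for simple LCIs of all orders. We adapt their argument, which perturbs a point of a missing facet, to separate each order from the next.

**Theorem 17.** For every $k\ge1$, there are 0-1 knapsack instances with arbitrarily large $n$ and coefficients $O(n^2)$ such that:

1. After $k$ simple LCIs, of simple orders $1,\dots,k$, are added at the root, the LP value equals the optimal value.
2. Branch-and-cut with cuts of simple order less than $k$ evaluates at least $2^{n/2^{k+6}}$ nodes.

*Proof.* Take the constraint of Section 1, and maximize $n^2$ times the left-hand side of $I_k$. The optimal value is $n^2(16m-1)$, and Proposition 3 gives the first statement.

Let $F$ be a large face. By Proposition 2, at most $n$ points of $P\cap F$ span the hyperplane of $I_k$ within $F$. Take their average and increase one free coordinate by $1/n^2$. That coordinate was at most $1-1/n$, so the new point $x^F$ lies in $F$. Its value exceeds the optimum by at least 5.

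Let $R$ be $I_0$ or an inequality of simple order less than $k$. Its coefficients are at most $n$. If $R$ is not tight at all the chosen points, then it has slack at least $1/n$ at their average, and $x^F$ satisfies it.

Otherwise, the slack of $R$ on $F$ is a nonnegative multiple of the slack of $I_k$. Suppose that this multiple is positive. Then $R$ is violated by all of $\mathcal Z(F)$, so (3) gives $R=I_i$ for some $i<k$. But $I_i$ has slack $2^{k-i}-1>0$ at the chosen points. The multiple is therefore zero, and again $x^F$ satisfies $R$.

Thus no node whose fixings are compatible with a whole large face can be fathomed. Follow the zero branch for variables outside $A\cup B$, and both branches for variables in $A\cup B$, until $m/2$ of the latter are fixed. This reaches $2^{m/2}$ distinct nodes, and $m>n/2^{k+5}$. ■

For LCIs with down-lifting, we obtain a separation at exponentially high orders if several constraints are allowed. The proof uses disjoint copies of one instance, as in the stable set example of Basu, Conforti, Di Summa, and Jiang.[2]

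**Theorem 18.** For all $k\ge2$ and $m\ge1$, there is a 0-1 program with $m$ knapsack constraints and $O(m\log k)$ variables such that LCIs of order $k$ make the root LP value optimal, while branch-and-cut with LCIs of order less than $k$ evaluates at least $2^m$ nodes.

*Proof.* Take $m$ copies of the constraint of Theorem 13 on disjoint sets of variables. Let $cx\le\gamma$ be its facet of order $k$, and let $x^*$ and $\varepsilon$ be as in Proposition 14. Maximize the sum of $cx/\varepsilon$ over the copies. The optimum is $m\gamma/\varepsilon$, and the $m$ facets prove this bound.

Every variable takes both values among the 0-1 points of the facet. At the first branching within a copy, follow either child and choose a 0-1 point of the facet that agrees with it. At later branchings within that copy, follow the chosen point.

While some copy is untouched, use $x^*$ in the untouched copies and the chosen points in the others. This satisfies all available cuts and exceeds the optimum by at least one, so the node is not fathomed. The $m$ free choices lead to $2^m$ distinct nodes. ■

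Two questions remain open. First, our exponential orders and hardness results use down-lifting. For simple LCIs we have proved only that the largest order is $\Omega(\log n)$, and we do not know whether it is polylogarithmic. Second, as in [11], every cut here comes from a single earlier inequality. Our lower bounds make no claim about covers taken from linear combinations of earlier cuts.
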